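# Square-Root Exploration on Adaptive Grid for Goal Reaching

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based planners pass a bottleneck of clearance $\epsilon$ by refining their subgoals to spacing $\epsilon$. In dimension $K$, this spends on the order of $\epsilon^{-(K-1)}$ attempts on a single flat wall, which is unavoidable for a point agent. We show that an agent with a round body can do much better, among arbitrary unknown obstacles and with one bit of feedback per attempt. On every scene, our deterministic method competes with the best offline cover of the free space by balls whose radius scales as the *square root* of the clearance. It needs $O(\log(1/\epsilon))$ attempts when the bottlenecks are isolated and nondegenerate, and $O(\epsilon^{-(K-1)/2})$ attempts always. For $K\ge3$, it travels a distance $O(\epsilon^{-(K-2)/2})$. All three rates are optimal, even among randomized strategies. The last one closes the gap left by Brown Kramer & Sabalka (2009) for online navigation in three and more dimensions.

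## 1. Introduction

An agent that must reach a fixed goal in an unknown environment learns by attempting subgoals and seeing which attempts fail. Graph-based reinforcement learning (RL) organizes these attempts on a graph (Eysenbach et al., 2019; Lee et al., 2022). BEAG (Yoon et al., 2024) records failures on a grid and refines the grid around them, coarse levels first. Its analysis states that a path of clearance $\epsilon$ is found once the spacing reaches $\epsilon$. It does not bound the number of attempts, and the choice of where to refine is left to future work.

How many attempts does a bottleneck really cost? For a point agent, a hole of width $2\epsilon$ can be hidden anywhere on a wall, so exhaustive probing is necessary. A physical agent, however, has a body. If the body is round, an agent standing at clearance $w$ can walk straight to *every* free position within distance about $\sqrt w$, whatever the obstacles are. Far fewer subgoals should therefore suffice. The difficulty is to place them without seeing the obstacles or measuring the clearance, since some must lie in gaps of thickness $\epsilon$.

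We propose **S**quare-root **A**daptive **G**rid **E**xploration (SAGE). It keeps a small skewed grid at each subgoal and fits that grid to the surrounding free space. A fitted grid is already almost right for the neighboring subgoals, so each new subgoal costs a constant number of attempts, however thin the passage is. Fine subgoals survive only where the free space is pinched. An ordinary wall causes no further refinement.

For an arena whose side is $L$ times the agent's radius, we obtain the following.

- **A bound for every scene.** SAGE's number of attempts is controlled by an offline covering number of the scene. For isolated nondegenerate bottlenecks, it is logarithmic in $1/\epsilon$. The method also yields paths of nearly optimal length.
- **The minimax number of attempts.** Among arbitrary obstacles, $\Theta(L^K\epsilon^{-(K-1)/2})$ attempts are necessary and sufficient. The same holds if only failed attempts are counted.
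- **The minimax travel.** For $K\ge3$, the optimal total distance is $\Theta(L^K\epsilon^{-(K-2)/2})$. The best earlier upper bound known to us is $O(L^K\epsilon^{-(K-1)})$. In three dimensions, this improves $\epsilon^{-2}$ to $\epsilon^{-1/2}$.

## 2. Related works

**Online navigation with clearance** In the plane, a tactile robot can follow obstacle boundaries (Lumelsky & Stepanov, 1987; Gabriely & Rimon, 2008). The closest work to ours is by Brown Kramer & Sabalka (2009), who study a ball among arbitrary obstacles in $\mathbb R^K$. For unit radius and a shortest $\epsilon$-clear path of large length $l$, they prove a travel lower bound $\Omega(l^K\epsilon^{-(K-2)/2})$ and an upper bound with leading term $O(l^K\epsilon^{-(K-1)})$. They also observe that two $\epsilon$-clear positions at distance of order $\sqrt\epsilon$ are joined by a free segment, although their algorithm searches a grid of spacing of order $\epsilon$. We attain their lower bound. Our lower bound on failures adds random gates to their parallel-corridor construction.

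**Roadmaps and subdivision** Clearance-based guarantees for sampled roadmaps use at least on the order of $\epsilon^{-K}$ samples (Kavraki et al., 1998; Tsao et al., 2020). Visibility roadmaps retain few nodes but find them by random sampling (Siméon et al., 2000). Subdivision planners use predicates computed from a description of the obstacles (Wang et al., 2015). Tukan et al. (2022) approximate separated convex obstacles from membership queries. We assume neither a description nor convexity, and we probe only from positions already reached.

**Geometric tools** Semiconcavity of the squared distance is classical, and we borrow the description of its slope from Lieutier (2004). Enlarging a simplex by exchanging vertices goes back to Lenstra (1983). The exponent $(K-1)/2$ is familiar from the approximation of convex bodies (Dudley, 1974). Our counting arguments are in the spirit of size-optimal meshing (Ruppert, 1995) and second-order branch and bound (Du & Kearfott, 1994).

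## 3. Preliminaries

**Problem formulation** Fix $K\ge2$ and $L\ge1$. The agent is a ball, and its radius is the unit of length. A *scene* is a nonempty closed set $Z\subset\mathbb R^K$ of obstacle points. With $d(x)=\operatorname{dist}(x,Z)$, define the free space, the clearance, and an auxiliary function by

$$F=\{x:d(x)\ge1\},\qquad c(x)=\min\{d(x)-1,\,1\},\qquad f(x)=d(x)^2-1 .$$

The goal space is $\mathcal G=[0,L]^K$. Our only assumption on $Z$ is that $\partial\mathcal G$ contains no free point. The agent knows its start $s\in\mathcal G$ and its goal $g\in\mathcal G$, but not $Z$.

An *attempt* from the current position $x$ to a subgoal $y$ succeeds if $[x,y]\subset F$, and the agent then arrives at $y$. Otherwise the agent stops at the end of the longest free initial segment and walks back to $x$. It learns only whether it succeeded. Retracing a successful segment is not counted as a new attempt. *Travel* is the total distance walked, including retracing.

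Throughout, $0<\epsilon\le1/2$, $B(x,r)$ is the closed Euclidean ball, and implied constants depend only on $K$ unless stated otherwise.

**Limitation of refinement around failures** The analysis of BEAG refines every failed node until the spacing is at most $\epsilon$. This creates on the order of $\epsilon^{-(K-1)}$ nodes per unit area of wall, whether or not the wall contains a passage. SAGE changes both the shape of the local grid and the test that decides where it may become fine.

## 4. Proposed method: SAGE

SAGE has three procedures: (i) fitting a local grid, (ii) settling at the right scale, and (iii) breadth-first expansion. Appendix A gives pseudo-code.

Call $(x,h)$ *certified* if $0<h\le1$ and $f(x)\ge6h^2$, and let

$$S(x,h)=\operatorname{conv}\big(F\cap B(x,h)\big).$$

A *scale* is one of $1,\frac18,\frac1{64},\dots$. A *frame* is a triple $(x,h,\Delta)$ in which $h$ is a scale, $(x,h)$ is certified, and $\Delta\subset S(x,h)$ is a full-dimensional simplex. The agent never evaluates $f$ or $S$. We prove that every triple it constructs is a frame.

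**Fitting a local grid** Let $\beta_0,\dots,\beta_K$ be the barycentric coordinates of $\Delta$, and write $\|y\|_\Delta=\max_i|\beta_i(y)|$. For $0<t\le1/2$, define

$$\Gamma(\Delta,t)=\Big\{y:\ \beta_1(y),\dots,\beta_K(y)\in\tfrac tK\mathbb Z,\ \ \|y\|_\Delta\le16\Big\}.$$

This grid has $O(t^{-K})$ points. To *probe at fineness $t$* is to attempt every point of $\Gamma(\Delta,t)\cap B(x,h)$ from $x$, returning to $x$ each time.

The procedure FIT probes at fineness $1/4$. If $x$ or a successful point has $|\beta_i|>2$ for some $i$, that point replaces vertex $i$, and the probing is repeated. Otherwise the frame is *fitted*.

**Settling at the right scale** The procedure SETTLE fits the frame and computes the center $o$ and radius $w$ of the ball inscribed in $\Delta$. If $w<384h^2$, it stops. Otherwise there is room for a coarser frame: the agent moves to $(x+o)/2$, replaces $h$ by $8h$, keeps $\Delta$, and repeats.

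**Breadth-first expansion** SAGE maintains a tree of settled frames, called *anchors*. The *landmarks of fineness $t$* of an anchor $(x,h,\Delta)$ are the points

$$z=(1-2t)y+2tx,$$

where $y$ ranges over the successes of a probe at fineness $t$.

Fix $\theta=8^{-3}$ and $t_0=6\theta^2$. To *expand* the anchor, the agent first attempts $g$ if $g\in B(x,h)$. It then runs SETTLE from $(z,\ \theta h,\ z+t_0(\Delta-x))$ for each landmark $z$ of fineness $t_0$. Each result $(x',H,\Delta')$ becomes a child, unless an anchor of scale $H$ already lies within $H/4$ of $x'$.

To obtain the root, the agent tries the scales $h\le1/(4\sqrt K)$ in decreasing order until all $2K$ attempts from $s$ to $s\pm he_i$ succeed. It then settles from $(s,h,\operatorname{conv}\{s,s+he_1,\dots,s+he_K\})$.

There is one phase for each scale $\delta$, in decreasing order. In phase $\delta$, the agent tours the anchors of scale at least $\delta$ depth-first, including newly created ones, and expands those not yet expanded.

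## 5. Theoretical analysis of SAGE

We show that (i) *SAGE competes with the best offline placement of subgoals*, and (ii) *it can produce nearly shortest paths to all goals at once*. We first define the benchmark.

**Definition 5.1.** An *$\epsilon$-path* is a continuous path on which $c\ge\epsilon$. A point is *$\epsilon$-reachable* if an $\epsilon$-path joins it to $s$.

**Definition 5.2.** The *square-root covering number* $\mathcal N(\epsilon)$ is the least number of balls $B\big(z,\tfrac12\sqrt{c(z)}\big)$, with $z\in F$, that cover $\{x\in\mathcal G:c(x)\ge\epsilon\}$.

The next definition describes scenes whose bottlenecks are confined to a set $\Sigma$.

**Definition 5.3.** Let $\sigma(x)=\limsup_{y\to x}(d(y)-d(x))_+/|y-x|$. A scene is *$(\kappa,\Sigma)$-regular*, for $0<\kappa\le1$, if $\sigma(x)\ge\kappa\min\{1,\operatorname{dist}(x,\Sigma)\}$ whenever $x\in\mathcal G$ and $0<c(x)<1$.

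The proofs of the following results are in Appendix B.

**Theorem 5.4.** *There is a constant $A=A(K)$ such that the following hold in every scene with $c(s)\ge\epsilon$.*

*(i) If $g$ is $\epsilon$-reachable, then SAGE, without knowing $\epsilon$, reaches it within*

$$O\big(\mathcal N(\epsilon/A)+\log(1/\epsilon)\big)$$

*attempts. For $K\ge3$, its travel is $O(L^K\epsilon^{-(K-2)/2})$.*

*(ii) Given $\epsilon$ and $0<\eta\le1/4$, but no goal, the agent can build a graph with $O(\eta^{-2K}\mathcal N(\epsilon/A)+\log(1/\epsilon))$ attempts. For every goal joined to $s$ by an $\epsilon$-path of length $l$, this graph gives, with no further probing, a free path of length at most $(1+4\eta)l+2\eta$.*

**Theorem 5.5.** *(i) Every scene has $\mathcal N(\epsilon)=O(L^K\epsilon^{-(K-1)/2})$.*

*(ii) Suppose that the scene is $(\kappa,\Sigma)$-regular, and that $\Sigma$ can be covered by $nh^{-k}$ balls of radius $h$ for every $0<h\le1$. Then, with constants depending also on $\kappa$ and $k$,*

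$$\mathcal N(\epsilon)=\begin{cases}O(L^K+n\log(1/\epsilon))&\text{if }k=0,\\ O(L^K+n\epsilon^{-k/2})&\text{if }k>0.\end{cases}$$

*In particular, every finite scene has $\mathcal N(\epsilon)=O(L^K+|Z|^{K+1}\log(1/\epsilon))$.*

*(iii) Fix any planar scene and draw the agent's radius uniformly from $[1,2]$. After rescaling to unit radius, $\mathbb E\,\mathcal N(\epsilon)=O(L^2\log(1/\epsilon))$.*

In part (ii), the exponent is half the dimension of the set of bottlenecks. For refinement around failures, it is the full dimension of the walls. Part (iii) says that in the plane, for any obstacles whatsoever, the logarithmic rate holds for a typical body size.

**Other round bodies** These results apply whenever the blocked configurations form a union of open balls of a known radius $\rho$: take $Z$ to be the closure of their centers and rescale. This covers the configuration space of an articulated robot with rounded links and a freely translating base.

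To see this, let the body be a union of balls of radius $r$ centered at points $x+b(\vartheta)$. Here $\vartheta$ lists the angles, and the maps $b$ have uniformly bounded first and second derivatives. A configuration $q=(x,\vartheta)$ is blocked if $\varphi(q)=|x+b(\vartheta)-p|^2-r^2<0$ for some $b$ and some obstacle point $p$. If $|x+b(\vartheta)-p|\le r/2$, a ball of fixed radius around $q$ is blocked. Otherwise $|\nabla\varphi(q)|\ge r$, and $\varphi(q+v)\le\varphi(q)+\langle\nabla\varphi(q),v\rangle+M|v|^2$ for $|v|\le1$, with a uniform $M$. Hence $\varphi<0$ on a closed ball through $q$ of radius $\min\{1/2,r/(2M)\}$, and on a neighborhood of that ball.

## 6. Optimality of SAGE

The lower bounds apply to all randomized strategies, even those that know $L$ and $\epsilon$. A run that never reaches the goal has infinite cost.

**Theorem 6.1.** *Let $L\ge40$ and $\epsilon\le10^{-4}$. There is a distribution over scenes, each with an $\epsilon$-path of length $O(L)$ between the same $s$ and $g$, on which every strategy has*

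$$\mathbb E[\text{failed attempts}]=\Omega\big(L^K\epsilon^{-(K-1)/2}\big),\qquad \mathbb E[\text{travel}]=\Omega\big(L^K\epsilon^{-(K-2)/2}\big).$$

*This holds even if each failure reveals the exact stopping point.*

Thus SAGE is minimax optimal in attempts, in failures and, for $K\ge3$, in travel, all at once and with no logarithmic loss.

The logarithmic rate is also tight. A *doorway scene* has $L=10$, $s=(\frac52,5,\dots,5)$ and $g=(\frac{15}2,5,\dots,5)$. Its obstacles are $\partial\mathcal G$ and the wall $x_1=5$, from which an open disc of radius $1+\epsilon$ with unknown center $a\in\{5\}\times[4,6]^{K-1}$ is removed.

**Corollary 6.2.** *The minimax number of attempts for doorway scenes is $\Theta(\log(1/\epsilon))$, and SAGE attains it.*

Finally, the travel bound does not need a bounding arena.

**Corollary 6.3.** *Let $K\ge3$, let $Z$ be any nonempty closed set, and let $\epsilon$ be known. If an $\epsilon$-path of unknown length $l$ joins $s$ to $g$, then $g$ can be reached with travel $O((l+1)^K\epsilon^{-(K-2)/2})$.*

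This matches the lower bound in Theorem 5.4 of Brown Kramer & Sabalka (2009), up to a factor depending only on $K$.

## 7. Conclusion

For an agent with a round body, we determined the optimal worst-case cost of reaching a goal among arbitrary unknown obstacles. The resulting refinement rule is simple to state. Refine where the free space is pinched, space the subgoals by the square root of the clearance, and let each local grid inherit its shape from its neighbor.

**Limitation** The constants grow rapidly with $K$ and have not been optimized, and we report no experiments. The model assumes an exact straight-line controller, so it does not include the cost of learning one. We do not claim that $\mathcal N(\epsilon)$ is a lower bound on each individual scene, since a lucky guess can cross a straight corridor at once. If free attempts fail independently with probability at most $1/2$, repeating the $j$-th attempt up to $\lceil\log_2(2j^2/p)\rceil$ times makes all answers correct with probability at least $1-p$. We do not know whether this overhead is necessary.

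## A. Pseudo Algorithm

**Algorithm 1** Overview of SAGE

```
h ← largest scale ≤ 1/(4√K)
while some attempt from s to s ± h·e_i fails: h ← h/8
root ← SETTLE(s, h, conv{s, s + h·e_1, ..., s + h·e_K})
for δ = 1, 1/8, 1/64, ... do
  for each unexpanded anchor (x, h, Δ) with h ≥ δ, depth-first, do
    if |g − x| ≤ h then attempt g, and stop on success
    for each landmark z of fineness t0 do
      (x', H, Δ') ← SETTLE(z, θh, z + t0(Δ − x))
      if no anchor of scale H lies within H/4 of x' then
        add (x', H, Δ') as a child
      retrace to x
```

**Algorithm 2** SETTLE$(x,h,\Delta)$

```
loop
  repeat                                             (FIT)
    probe at fineness 1/4
    if x or a successful point has |β_i| > 2 for some i then
      replace vertex i of Δ by one such point
  until no vertex was replaced
  (o, w) ← center and radius of the ball inscribed in Δ
  if w < 384 h² then return (x, h, Δ)
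  move to (x + o)/2;  x ← (x + o)/2;  h ← 8h
```

## B. Proofs of Theorems

Set $\Lambda=16K+17$ and $A=(768\Lambda)^2$. Call $(x,h)$ a *pinch* if $c(x)\ge h^2$ and $c\le Ah^2$ throughout $B(x,h/2)$.

For free $x$, we have $f(x)\ge2c(x)$, $c(x)\ge\min\{1,f(x)/3\}$, and $B(x,c(x))\subset F$. Conversely, if $B(x,w)\subset F$, then moving a distance $w$ toward a nearest obstacle point shows that $d(x)\ge1+w$, so $f(x)\ge2w$.

**Lemma B.1** (Local convexity). *(a) If $f(x)\ge r^2$ and $y\in F\cap B(x,r)$, then $[x,y]\subset F$.*

*(b) Let $(x,h)$ be certified, $y\in F\cap B(x,h)$, $u\in S(x,h)$, and $0\le t\le1/2$. Then $z=(1-2t)y+tx+tu$ lies in $B(x,h)\cap B(y,3th)$ and satisfies $f(z)\ge th^2$.*

*(c) If $(x,h)$ is certified, then $\frac12x+\frac12S(x,2h)\subset F\cap B(x,h)$.*

*Proof.* For a convex combination $z=\sum\lambda_iy_i$ and any $p$,

$$|z-p|^2=\sum\lambda_i|y_i-p|^2-\sum\lambda_i|y_i-z|^2 .$$

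The last sum can only increase if $z$ is replaced by another point $q$. Minimizing over $p\in Z$ therefore gives

$$f(z)\ge\sum\lambda_if(y_i)-\sum\lambda_i|y_i-q|^2\qquad\text{for every }q. \tag{1}$$

For (a), take $q=y$ to get $f(\lambda x+(1-\lambda)y)\ge\lambda r^2-\lambda r^2=0$. For (b), write $u$ as a convex combination of points of $F\cap B(x,h)$ and take $q=y$. Then $f(z)\ge6th^2-th^2-4th^2$, and $|z-y|\le th+2th$. For (c), take $q=x$ to get $f\ge3h^2-2h^2$. ∎

In particular, a probe from a frame succeeds exactly at the free points probed.

**Lemma B.2** (Fitting). *Started from a frame $(x,h,\Delta_0)$, FIT stops within $1+\log_2(\operatorname{vol}S(x,h)/\operatorname{vol}\Delta_0)$ rounds. It returns a frame $(x,h,\Delta)$ with $\|u\|_\Delta\le16$ for all $u\in S(x,h)$. Hence $S(x,h)$ lies in a translate of $\Lambda\Delta$.*

*Proof.* Replacing vertex $i$ by $y$ multiplies the volume by $|\beta_i(y)|>2$ and keeps the simplex inside $S(x,h)$. This bounds the number of rounds.

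Every translate of $t\Delta$ has the form $\{\beta_i\ge b_i\ (1\le i\le K),\ \sum_{i=1}^K(\beta_i-b_i)\le t\}$. Rounding each $b_i$ up shows that

$$\text{every translate of }t\Delta\text{ contains a point with }\beta_1,\dots,\beta_K\in\tfrac tK\mathbb Z. \tag{2}$$

At termination, $\|x\|_\Delta\le2$. If $\|\cdot\|_\Delta$ exceeded $16$ somewhere on the convex set $S(x,h)\supset\Delta$, it would equal $16$ at some $u\in S(x,h)$. By Lemma B.1(c), the set $\frac12x+\frac14u+\frac14\Delta$ lies in $F\cap B(x,h)$. On this set, $\|\cdot\|_\Delta$ is between $4-\frac54$ and $4+\frac54$. By (2), the last probe had a success there, which would have replaced a vertex. This is a contradiction.

Finally, $\{\beta_0,\dots,\beta_K\ge-16\}$ is a translate of $(1+16(K+1))\Delta=\Lambda\Delta$. ∎

**Lemma B.3** (Settling). *Start SETTLE from a frame $(z,h_0,\Delta_0)$ with $\operatorname{vol}S(z,h_0)=O(\operatorname{vol}\Delta_0)$. It returns a fitted frame $(x',H,\Delta')$ such that $H\ge h_0$, $|x'-z|\le H/14$, and $(x',H)$ is a pinch. It uses $O(1+\log(H/h_0))$ attempts and $O(H)$ travel.*

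*Proof.* Consider a fitted frame $(x,h,\Delta)$ with $w\ge384h^2$, and let $\hat x=(x+o)/2$. Since $w\le h$, we have $h\le1/384$. Thus $8h$ is a scale, and the loop is finite.

By Lemma B.1(c), $B(\hat x,w/2)\subset F$, so $f(\hat x)\ge w\ge6(8h)^2$. Also $S(x,h)\subset S(\hat x,8h)$. Hence $(\hat x,8h,\Delta)$ is a frame. The move to $\hat x$ succeeds by Lemma B.1(a) and has length at most $h/2$. All such moves total at most $\frac12(H/8+H/64+\cdots)=H/14$.

Apply Lemma B.1(b) to $(\hat x,8h)$ with $y=x$ and $t=1/24$. It places a translate of $\frac1{24}S(\hat x,8h)$ inside $F\cap B(x,h)$. Therefore $\operatorname{vol}S(\hat x,8h)\le(24\Lambda)^K\operatorname{vol}\Delta$. By Lemma B.2, every call of FIT takes $O(1)$ rounds. The bounds on attempts and travel follow.

At termination, $c(x')\ge\min\{1,2H^2\}\ge H^2$. Let $y\in B(x',H/2)$ be free. The ball of radius $\min\{c(y),H/2\}$ around $y$ lies in $S(x',H)$, so

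$$\min\{c(y),H/2\}\le\Lambda w<384\Lambda H^2 .$$

Either $c(y)<384\Lambda H^2$, or $768\Lambda H>1$ and $c(y)\le1<AH^2$. In both cases $c(y)\le AH^2$. ∎

**Lemma B.4.** *If $(x,h)$ is a pinch, $(z,H)$ is certified, and $x\in B(z,H)$, then $H\le18Ah$.*

*Proof.* We may assume $H\ge h$. Apply Lemma B.1(b) to $(z,H)$ with $y=x$, $u=z$ and $t=h/(6H)$. This gives a point of $B(x,h/2)$ with $f\ge hH/6$, and hence with $c\ge hH/18$. So $hH/18\le Ah^2$. ∎

**Lemma B.5** (Expansion). *Let $(x,h,\Delta)$ be a fitted frame with $(x,h)$ a pinch.*

*(a) Every landmark $z$ of fineness $t$ lies in $B(x,h)$ and has $f(z)\ge th^2$. Every $y\in F\cap B(x,h)$ is within $5th$ of a landmark.*

*(b) Expansion takes $O(1)$ attempts and $O(h)$ travel, and every child is a fitted frame and a pinch. Afterwards, each $y\in F\cap B(x,h)$ lies in $B(x'',H/2)$ for some anchor with center $x''$ and scale $H$.*

*Proof.* (a) The first claim is Lemma B.1(b) with $u=x$. By the same lemma, $(1-2t)y+tx+t\Delta$ lies in $F\cap B(x,h)$, within $3th$ of $y$. By (2) and Lemma B.2, this set contains a point of $\Gamma(\Delta,t)$. That point is a success, and its landmark is within $2th$ of it.

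(b) Let $z$ be a landmark of fineness $t_0$. The agent can walk to it by Lemma B.1(a), and $(z,\theta h)$ is certified by (a). The simplex $\Delta_0=z+t_0(\Delta-x)$ is free by Lemma B.1(b), and it lies within $t_0h\le\theta h$ of $z$. So $(z,\theta h,\Delta_0)$ is a frame. Since $S(z,\theta h)\subset S(x,2h)$, Lemmas B.1(c) and B.2 give

$$\operatorname{vol}S(z,\theta h)\le(2\Lambda)^K\operatorname{vol}\Delta=(2\Lambda/t_0)^K\operatorname{vol}\Delta_0 .$$

Thus Lemma B.3 applies. Let $(x',H,\Delta')$ be the result. If $H\ge8h$, then $|x'-x|\le h+H/14\le H$, and Lemma B.4 applies. In every case $\theta h\le H\le18Ah$. Each of the $O(1)$ landmarks therefore costs $O(1)$ attempts and $O(h)$ travel.

Given $y$, choose a landmark within $5t_0h=30\theta^2h\le\theta h/16$ of it. The corresponding result satisfies $|x'-y|\le H/14+H/16<H/4$. Either it becomes an anchor, or an anchor of scale $H$ lies within $H/4$ of it. ∎

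**Lemma B.6** (Packing). *Let $0<h\le1$. An $h/4$-separated set of free points of $\mathcal G$ with $c\le Ah^2$ has $O(L^Kh^{1-K})$ elements.*

*Proof.* If $Ah^2\ge1$, this follows by volume. Otherwise each point $x$ of the set has a nearest obstacle point $p$ with $1\le|x-p|<2$, and $f(x)\le3Ah^2$. Assign to $x$ a type $e\in\{\pm e_1,\dots,\pm e_K\}$ with $\langle x-p,e\rangle\ge K^{-1/2}$.

Fix $e$. Cover $\mathcal G$ by $O(L^Kh^{1-K})$ boxes of length $K^{-1/2}$ along $e$ and cross-sectional diameter at most $h$. Two points of type $e$ in one box can be written as $x$ and $x'=x-\tau e+v$, with $v\perp e$, $|v|\le h$ and $0\le\tau\le K^{-1/2}$. Since $x'$ is free,

$$0\le|x'-p|^2-1\le3Ah^2-\frac{2\tau}{\sqrt K}+4h+\tau^2+h^2\le(3A+5)h-\frac{\tau}{\sqrt K}.$$

So $|x-x'|=O(h)$, and each box holds $O(1)$ points of type $e$. ∎

### Proof of Theorem 5.4

*The root.* The initial loop stops no later than the first tried scale $h\le\epsilon$. Let $p\in Z$ be nearest to $s$, and choose $e\in\{\pm e_i\}$ with $\langle p-s,e\rangle\ge K^{-1/2}$. Since $s+he$ is free,

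$$f(s)\ge2h/\sqrt K-h^2\ge7h^2 .$$

The initial triple is therefore a frame, and its simplex has volume $h^K/K!$. By Lemma B.3, constructing the root takes $O(\log(1/\epsilon))$ attempts and $O(1)$ travel. By Lemma B.5 and induction, all anchors are fitted frames and pinches.

Anchors of scale $h$ are $h/4$-separated points of $\mathcal G$, so each phase is finite. Up to and including phase $\delta$, only anchors of scale at least $\delta$ have children. Hence the tour in phase $\delta$ visits every anchor of scale at least $\delta$.

*Coverage.* Call an anchor *relevant* if its scale is at least $\sqrt{\epsilon/A}$. If the ball $B(x,h/2)$ of an anchor contains a point of $E=\{c\ge\epsilon\}$, then that anchor is relevant, because it is a pinch.

Run SAGE, omitting the attempts at $g$, through the last phase with $\delta\ge\sqrt{\epsilon/A}$. Exactly the relevant anchors have then been expanded. Let $U$ be the union of their balls $B(x,h/2)$. It is closed, and it contains $s$ by Lemma B.3. By Lemma B.5(b), $E\cap B(x,h)\subset U$ for every relevant anchor. Thus $U\cap E$ is both open and closed in $E$, and it contains all $\epsilon$-reachable points. By Lemma B.1(a), SAGE reaches any $\epsilon$-reachable goal by the end of this phase.

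*Attempts.* By Lemma B.5(b), it suffices to show that there are $O(\mathcal N(\epsilon/A))$ relevant anchors. Their centers have clearance at least $\epsilon/A$, so they lie in the balls of a cover attaining $\mathcal N(\epsilon/A)$. Consider one such ball $B(z,H)$, with $H=\frac12\sqrt{c(z)}>0$. The pair $(z,H)$ is certified, since $f(z)\ge8H^2$.

By Lemma B.4, an anchor centered in this ball has scale $h\ge H/(18A)$. So only $O(1)$ scales below $4H$ occur. If two anchors in the ball have scales $h_1,h_2\ge4H$, then their centers satisfy $x_1\in B(x_2,h_2/2)$, which gives $h_1^2\le c(x_1)\le Ah_2^2$. So only $O(1)$ larger scales occur as well. At each scale $h$, the centers are $h/4$-separated in a ball of radius at most $18Ah$. The ball therefore contains $O(1)$ anchors.

*Travel.* An expanded anchor of scale $h$ has $O(1)$ children, each joined to it by a known route of length $O(h)$. By Lemma B.6, for $K\ge3$ the travel in phase $\delta$ is

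$$\sum_{h\ge\delta}O\big(h\cdot L^Kh^{1-K}\big)=O(L^K\delta^{2-K}).$$

Summing over $\delta\ge\sqrt{\epsilon/A}$ proves (i).

*Short paths.* For (ii), compute also the landmarks of fineness $t=(\eta/5)^2$ at every relevant anchor. This takes $O(\eta^{-2K})$ attempts per anchor. Give each landmark $z$ the radius $r_z=\sqrt t\,h\le1$, where $h$ is the scale of its anchor. By coverage and Lemma B.5(a), $f(z)\ge r_z^2$, and every $\epsilon$-reachable $y$ has a landmark with $|y-z|\le\eta r_z$.

Join landmarks $z,z'$ when $|z-z'|\le\max\{r_z,r_{z'}\}$. Join $s$, and later $g$, to each landmark $z$ within distance $r_z$. All edges are free by Lemma B.1(a).

Take an $\epsilon$-path of length $l$, and set $y_0=s$. Given $y_j$, choose a landmark $z_j$, of radius $r_j$, with $|y_j-z_j|\le\eta r_j$. Stop if at most $r_j/2$ of the path remains. Otherwise let $y_{j+1}$ lie $r_j/2$ further along the path. There are finitely many landmarks, so this stops at some index $n$, and $\sum_{j<n}r_j\le2l$. We have

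$$|z_j-z_{j+1}|\le r_j/2+\eta(r_j+r_{j+1})\le\max\{r_j,r_{j+1}\},$$

and likewise $|s-z_0|\le r_0$ and $|g-z_n|\le r_n$. Thus $s,z_0,\dots,z_n,g$ is a walk in the graph. Its length is at most $l+2\eta\sum_{j\le n}r_j\le(1+4\eta)l+2\eta$. ∎

### Proof of Theorem 5.5

Call $z\in\mathcal G$ *stationary* if $c(z)>0$ and

$$\sqrt{c(x)}\le\sqrt{c(z)}+8|x-z|\qquad\text{for all }x\in F\cap\mathcal G. \tag{3}$$

For $h=1,\frac12,\frac14,\dots$, let $W_h$ be a maximal $h/4$-separated set of stationary points with $h\le\sqrt c<2h$.

Given $y\in\mathcal G$ with $c(y)\ge\epsilon$, let $z$ maximize $\sqrt{c(z)}-8|z-y|$ over the compact set $F\cap\mathcal G$. By the triangle inequality, $z$ is stationary. Comparing with $y$ gives $c(z)\ge\epsilon$ and $|z-y|\le\sqrt{c(z)}/8$. Choose $h$ with $h\le\sqrt{c(z)}<2h$. Then $y$ is within $h/2\le\frac12\sqrt{c(z')}$ of some $z'\in W_h$. Hence

$$\mathcal N(\epsilon)\le\sum_{h>\sqrt\epsilon/2}|W_h|. \tag{4}$$

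(i) Apply Lemma B.6 to each $W_h$ and sum.

(ii) The terms with $h\ge\kappa/32$ total $O(L^K)$. For smaller $h$ and $z\in W_h$, we have $c(z)<1$, and (3) gives $\sigma(z)\le16\sqrt{c(z)}\le32h<\kappa$. By regularity, $\operatorname{dist}(z,\Sigma)\le32h/\kappa$. Thus $|W_h|=O(nh^{-k})$, and (4) gives the claim.

Now let $Z$ be finite, and let $0<c(x)<1$. Let $\Pi$ be the set of obstacle points nearest to $x$, and let $m$ be the point of $\operatorname{conv}\Pi$ nearest to $x$. Then $\langle x-p,x-m\rangle\ge|x-m|^2$ for all $p\in\Pi$. Moving directly away from $m$ shows that $\sigma(x)\ge|x-m|/d(x)\ge|x-m|/2$.

By Carathéodory's theorem, $m$ lies in the relative interior of a simplex with vertices in $\Pi$. It is the projection of $x$ onto the affine hull of that simplex. Since $x$ is equidistant from the vertices, $m$ is their circumcenter. So the scene is $(\frac12,\Sigma)$-regular, where $\Sigma$ consists of the at most $|Z|^{K+1}$ circumcenters of affinely independent subsets of $Z$.

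(iii) Let $\rho$ be the radius, and fix $h<1/10$. Partition the original arena into $O(L^2h^{-2})$ squares of diameter at most $h$, independently of $\rho$. After rescaling, each square contains $O(1)$ points of $W_h$. If a square $Q$ contains one, then (3) bounds the rescaled clearance on $Q$ by $100h^2<1$. In the original units,

$$\rho\le\max_Qd\le\rho(1+100h^2).$$

This event has probability $O(h^2)$, so $\mathbb E|W_h|=O(L^2)$. Larger $h$ contribute $O(L^2)$ in total, and (4) completes the proof. ∎

### Proof of Theorem 6.1

*Construction.* Write points as $(v,z)$, where $v=(\tau,u)\in\mathbb R\times\mathbb R^{K-2}$ and $z\in\mathbb R$. Put $a=10\sqrt\epsilon\le1/10$ and $\lambda=\sqrt\epsilon/2$.

A *floor* is a number $j\in4\mathbb Z\cap[3,L-3]$. A *tube* is a pair $(u_0,j)$, where $j$ is a floor and $u_0\in5a\mathbb Z^{K-2}\cap[3,L-3]^{K-2}$. This tube has a *gate* $b$ at $v_b=(\tau_b,u_0)$ for each $\tau_b\in5a\mathbb Z\cap[7,L/2]$. There are $n=\Omega(L^{K-1}\epsilon^{-(K-2)/2})$ tubes, with $m=\Omega(L\epsilon^{-1/2})$ gates each.

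Choose one tube $I$ uniformly to be *open*, and give each gate an independent fair bit $\xi_b$. Let $X_j\subset\mathbb R^{K-1}$ be the union, over the tubes of floor $j$, of $\mathbb R\times\{u_0\}$ for an open tube and $(-\infty,L/2+2]\times\{u_0\}$ for a closed one. Define

$$w_j(v)=\max\{2\epsilon-\lambda\operatorname{dist}(v,X_j),\,-\epsilon\},\qquad \psi_j(v)=\sum_{b\text{ on floor }j}\xi_b\,(5\epsilon-\lambda|v-v_b|)_+ .$$

The summands have disjoint supports of radius $a$, so both functions are $\lambda$-Lipschitz. The obstacle set consists of the complement of $(0,L)^K$, together with all points with $5\le\tau\le L-5$ that lie in none of the layers

$$|z-j-\psi_j(v)|<1+w_j(v).$$

Take $s=(\frac52,\frac L2,\dots,\frac L2)$ and $g=(L-\frac52,\frac L2,\dots,\frac L2)$.

*A clear path exists.* Consider the curve $u=u_0$, $z=j+\psi_j(v)$ of the open tube. The two boundaries of its layer are $\sqrt\epsilon$-Lipschitz graphs at vertical distance $1+2\epsilon$ from it. Their distance from the curve is thus at least $(1+2\epsilon)/\sqrt{1+\epsilon}\ge1+\epsilon$. Joining the curve to $s$ and $g$ within the planes $\tau=\frac52$ and $\tau=L-\frac52$ gives an $\epsilon$-path of length $O(L)$.

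*Free points are confined.* A free point with $5\le\tau\le L-5$ is at vertical distance at least $1$ from both boundaries of its layer. So

$$|z-j-\psi_j(v)|\le w_j(v). \tag{5}$$

In particular, $|z-j|\le7\epsilon$ and $\operatorname{dist}(v,X_j)\le4\sqrt\epsilon$. Distinct tubes are therefore separated from one another in this slab, and closed tubes are dead ends.

On the cross-section $\tau=\tau_b$ of a tube, put $r=|u-u_0|\le4\sqrt\epsilon$. The interval of heights allowed by (5) has length $4\epsilon-2\lambda r$. Flipping $\xi_b$ shifts it by $5\epsilon-\lambda r$, which is larger. Hence no point of this cross-section is free for both values of $\xi_b$.

*Changes are local.* Changing $w_j$ or $\psi_j$ on a set $V$ changes the obstacle set only at points with $v\in V$ and $1-6\epsilon\le|z-j|\le1+7\epsilon$. A point satisfying (5) can be within distance $1$ of such a point only if it is on the same floor and at horizontal distance at most $\sqrt{1-(1-13\epsilon)^2}\le a$. It follows that flipping $\xi_b$ changes $F$ only within

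$$R_b=\{|v-v_b|\le2a,\ |z-j|\le7\epsilon\}.$$

These closed sets are pairwise disjoint. Similarly, opening a tube changes $F$ only in that tube beyond $\tau=L/2$, and in the region $\tau>L-5$.

*Half of the tubes are searched.* By averaging, it suffices to treat a deterministic strategy that reaches $g$ in every scene of the distribution. Fix the bits, and run the strategy with all tubes closed. This run never reaches $\tau=L-5$. It agrees with the run in which tube $I$ is open until the agent first reaches $\tau=L/2$ in tube $I$. So the all-closed run reaches that cross-section in every tube, in some order.

Since $I$ is uniform, the actual run traverses the part $5\le\tau\le L/2$ of at least $n/2$ tubes in expectation. Its expected travel is at least $\frac n2(\frac L2-5)$, and it visits at least $nm/2$ gates in expectation.

*Gates cause failures.* Fix $I$ and all bits except $\xi_b$. If gate $b$ is visited in either of the two resulting scenes, then the two runs differ. Consider the first attempt whose outcomes differ. It fails in the scene where its free initial segment is shorter. Its stopping point there is a limit of points that are free only in the other scene, so it lies in $R_b$. Thus

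$$\Pr(\text{some failure stops in }R_b)\ge\tfrac12\Pr(\text{gate }b\text{ is visited}).$$

Summing over the disjoint sets $R_b$ gives at least $nm/4$ expected failures. ∎

### Proof of Corollary 6.2

The axis of the doorway has clearance at least $\epsilon$ between $x_1=\frac52$ and $x_1=\frac{15}2$, so $g$ is $\epsilon$-reachable. Consider $x\in\mathcal G$ with $0<c(x)<1$.

If the projection of $x$ onto the wall lies outside the hole, its nearest obstacle points lie on mutually perpendicular walls, and $\sigma(x)\ge K^{-1/2}$. Otherwise, either its nearest obstacle point is unique and $\sigma(x)=1$, or $x$ is on the axis and nearest to the rim. In the last case, $\sigma(x)\ge|x-a|/d(x)\ge|x-a|/2$. So the scene is $(1/(2\sqrt K),\{a\})$-regular, and Theorems 5.4 and 5.5 give the upper bound.

For the lower bound, draw $a$ uniformly from $\Omega(1/\epsilon)$ centers more than $2\epsilon$ apart. The first successful attempt that meets the plane $x_1=5$ does so at a single point. That point is within $\epsilon$ of $a$ and so identifies it. The first $T$ levels of a deterministic strategy's binary decision tree contain fewer than $2^T$ attempts, and therefore solve fewer than $2^T$ of these scenes. The expected number of attempts is thus $\Omega(\log(1/\epsilon))$. Averaging extends this to randomized strategies. ∎

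### Proof of Corollary 6.3

For $L=4,8,16,\dots$, add to $Z$ the complement of the open cube of side $L$ centered at $s$. The agent simulates these virtual obstacles by declaring failure, without moving, whenever a subgoal lies outside the concentric closed cube of side $L-2$.

Run SAGE through the last phase with $\delta\ge\sqrt{\epsilon/A}$, and return to $s$ if $g$ was not reached. The travel estimate in the proof of Theorem 5.4 uses only $c(s)\ge\epsilon$, so this run costs $O(L^K\epsilon^{-(K-2)/2})$. Once $L\ge2l+4$, the given $\epsilon$-path remains an $\epsilon$-path in the modified scene, and the run succeeds. Summing the geometric series proves the claim. ∎
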